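\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tg}{\tilde g}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\hg}{\hat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the restricted memory quasi-Newton
bundle method on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof of global convergence is given for the Riemannian
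quasi-Newton bundle method of Tang, Xing, Huang and Jian. One linear inequality,
which aggregation preserves, replaces the decomposition of the aggregate
subgradient and the limit argument based on Carath\'eodory's theorem. The
divergence of the harmonic series replaces the trace estimates for the
quasi-Newton operators. The statements on finite termination and on infinitely
many serious steps are proved in full, under weaker assumptions. The statement
on an infinite sequence of null steps is false as originally formulated: in a
smooth one-dimensional example, the scaling of the operator makes the method
cycle at a nonstationary point. We prove this statement for every run that does
not both scale and correct the operator infinitely often, which includes the
case treated by the original proof. After one line of the method is amended, the
same argument gives all three statements with no exception.
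\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Bundle method,
Subgradient aggregation, Global convergence, Counterexample

\section{Introduction}\label{sec1}

This paper is concerned with the problem
\[
  \min f(x),\quad \text{s.t.}\quad x\in\M,
\]
in which $f$ is a locally Lipschitz continuous function on a connected
Riemannian manifold $\M$ of dimension $n$. Neither convexity nor
differentiability is assumed.

In linear spaces, bundle methods can solve this problem with bounded storage by
means of subgradient aggregation; see Kiwiel \cite{Kiwiel}. Luk\v{s}an and
Vl\v{c}ek \cite{LV,VL} combined aggregation with quasi-Newton updates so that
each subproblem has three variables, and Haarala et al.\ \cite{HMM} developed a
limited-memory variant. On manifolds, Hoseini Monjezi et al.\ \cite{HNP}
introduced a proximal bundle method for nonconvex functions, while Bergmann et
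al.\ \cite{BHJ} and D\'iaz et al.\ \cite{DGM} treated geodesically convex ones.
Tang, Xing, Huang and Jian \cite{TXHJ} carried the quasi-Newton approach over to
manifolds. Their main result \cite[Thms.~4.1--4.3]{TXHJ} has three
parts:\footnote{All references to statements and steps of \cite{TXHJ} are to its
arXiv version.} the final iterate is stationary if the method stops; the last
serious iterate is stationary if infinitely many null steps follow it; and all
cluster points are stationary if there are infinitely many serious steps. The
only proof known to us is theirs, which adapts that of \cite{VL}.

Our aim is a simpler proof of this result. The contributions are the following.

\begin{itemize}
\item We show that near a nonstationary point all aggregate pairs stay in a
half-space that misses the origin. The predicted decrease $w_k$ is therefore
bounded away from zero there, and each part follows in a few lines. The only
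assumption is that the vector transport is isometric. Completeness, the locking
condition, a positive injectivity radius and a bounded sublevel set, all assumed
in \cite{TXHJ}, are not used.

\item The first and third parts are proved as stated. The second part cannot be,
because it is false (Theorem~\ref{thm:example}). Its proof in \cite{TXHJ} leaves
out the scaling step of the algorithm as harmless, but this step can destroy the
monotonicity of $w_k$. We prove the second part for the original method unless
both scaling and correction occur infinitely often.

\item We amend one line of the method, in a way that changes no iterate as long
as the scaling is inactive. For the amended method all three parts hold without
exception.
\end{itemize}

Several ingredients are borrowed. The one-step estimate \eqref{eq:onestep} is the
classical computation behind \cite[Lem.~3.5]{LV}. Lemma~\ref{lem:mono} follows
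the corresponding argument in \cite{VL,TXHJ}, with the trace removed and the
scaling accounted for. Letting the operators grow linearly with the iteration
number is an idea of Powell \cite{Powell} for trust-region methods. The vector
field in Lemma~\ref{lem:key} is a local form of the pseudo-gradient fields of
nonsmooth critical point theory \cite{Chang}, and arguing by uniform descent near
a nonstationary point is the scheme of Polak \cite{Polak}. No result of these
works is invoked below; we rely only on the basic properties of the Clarke
subdifferential in Theorem~\ref{thm:clarke}.

Section~\ref{sec2} outlines the existing proof and fixes the notation.
Section~\ref{sec3} states the method and the properties of its operators.
Convergence is proved in Section~\ref{sec4}, the counterexample is given in
Section~\ref{sec5}, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

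\subsection{Outline of the existing proof}\label{sec2.1}

For comparison, we recall the three stages of \cite[Sec.~4]{TXHJ}.

(i) The aggregate subgradient is expanded as a convex combination of all
subgradients since the last serious step. Jensen's inequality controls the mean
distance to the trial points, and Carath\'eodory's theorem reduces the expansion
to $n+2$ terms. Successive subsequences make the index sets, points, subgradients
and weights converge. This shows that $w_k\to0$ along a convergent subsequence
forces stationarity \cite[Lems.~4.1--4.4]{TXHJ}.

(ii) Along an infinite sequence of null steps, both $w_k$ and the trace of the
operator are argued to be eventually nonincreasing. The operators are then
bounded, and a lemma quoted from \cite{LV} gives $w_k\to0$.

(iii) For serious steps, a further extraction of subsequences, divided into cases
by stepsize, gives $w_k\to0$ along a subsequence.

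Below, stage (i) is replaced by Lemma~\ref{lem:key}, stage (ii) needs no uniform
bound on the operators, and stage (iii) becomes a lower bound on the stepsize.

\subsection{Notations and some basic results}\label{sec2.2}

We use the setting of \cite{TXHJ}. A retraction is a smooth map $R:T\M\to\M$ with
$R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\id$. A vector transport is a continuous map
$T\M\oplus T\M\to T\M$, $(\eta,\xi)\mapsto\T_\eta\xi$, such that
$\T_\eta:T_x\M\to T_{R_x(\eta)}\M$ is linear and invertible and $\T_{0_x}=\id$.
Put $\beta_\eta=\|\mathrm DR_x(\eta)[\eta]\|/\|\eta\|$ for $\eta\ne0_x$ and
$\beta_{0_x}=1$. This function is continuous on $T\M$, since $R$ is smooth and
$\mathrm DR_x(0_x)=\id$. We write $v^\flat=\ip{v}{\cdot}$. For symmetric
operators, $\A\preceq\mathcal B$ means that $\mathcal B-\A$ is
positive-semidefinite. The following assumption is in force throughout.

\begin{assumption}\label{ass}
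Each $\T_\eta$ is an isometry.
\end{assumption}

The set $\partial f(x)\subseteq T_x\M$ is the Clarke subdifferential of
$f\circ R_x$ at $0_x$, and $x$ is \emph{stationary} if $0_x\in\partial f(x)$. The
next facts are standard; see \cite[Thm.~2.9]{HP}, or apply
\cite[Props.~2.1.2 and 2.1.5]{Clarke} in a chart.

\begin{theorem}\label{thm:clarke}
Each set $\partial f(x)$ is nonempty, convex and compact. The union
$\bigcup_{x\in\M}\partial f(x)$ is closed in $T\M$, and the subgradients at the
points of any compact set are bounded in norm.
\end{theorem}

The method evaluates subgradients at trial points and carries them back to the
current point. Accordingly, we call $(x,\eta,\xi)$ a \emph{sample} if
\[
  \eta\in T_x\M,\qquad \|\eta\|\le\mu_0,\qquad
  \xi\in\beta_\eta\T_\eta^{-1}\partial f(R_x(\eta)),
\]
and we define its locality measure by
\begin{equation}\label{eq:delta}
  \delta(x,\eta,\xi)=\max\bigl\{|f(x)-f(R_x(\eta))+\ip{\xi}{\eta}|,\
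  \gamma\|\eta\|^\nu\bigr\}.
\end{equation}
Here $\mu_0,\gamma>0$ and $\nu\ge1$ are parameters. The function $\delta$ is
continuous. The samples with $\eta=0_x$ are the triples $(x,0_x,g)$ with
$g\in\partial f(x)$, and $\delta$ vanishes on them.

\begin{lemma}\label{lem:compact}
If $K\subseteq\M$ is compact, then so is the set $Z(K)\subseteq T\M\oplus T\M$ of
samples with $x\in K$.
\end{lemma}

\begin{proof}
Consider the triples $(x,\eta,\zeta)$ with $x\in K$, $\|\eta\|\le\mu_0$ and
$\T_\eta\zeta\in\partial f(R_x(\eta))$. The points $R_x(\eta)$ range over a
compact set. By Theorem~\ref{thm:clarke} and the continuity of $\T$, these
triples form a closed set on which $\|\zeta\|=\|\T_\eta\zeta\|$ is bounded, hence
a compact set. Its image under the continuous map
$(x,\eta,\zeta)\mapsto(x,\eta,\beta_\eta\zeta)$ is $Z(K)$.
\end{proof}

\section{The Riemannian quasi-Newton bundle method}\label{sec3}

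\subsection{Algorithm description}\label{sec3.1}

Without the line marked $(\ast)$, Algorithm~\ref{alg} is
\cite[Algorithm~1]{TXHJ} with tolerance $\varepsilon=0$, the value used in the
convergence analysis there. We call this the \emph{original version}. With
$(\ast)$ it is the \emph{amended version}. We write
\[
  \varphi_k(g,\alpha)=\ip{g}{\HH_kg}+2\alpha
  \qquad\text{for } (g,\alpha)\in T_{x_k}\M\times\mathbb R.
\]

\begin{algo}\label{alg}
Choose $x_1\in\M$, a symmetric positive-definite operator $\HH_1$ on $T_{x_1}\M$,
and parameters $\rho,t_{\min}\in(0,1)$, $\Gamma\ge1$,
$D,\theta_{\rm A},\theta_{\rm L}>0$ and $\theta_{\rm R}\in(0,\frac12)$. Take
$g_1\in\partial f(x_1)$ and set $(\tg_1,\ta_1)=(g_1,0)$, $w_1=\|g_1\|^2$, $m=1$
and $i_{\rm C}=0$. For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Stopping criterion.} If $w_k\le0$, return $x_k$.

\item \emph{Line-search.} Set $d_k=-\HH_k\tg_k$. The line-search returns a
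stepsize $t_k>0$ with $\|t_kd_k\|\le\mu_0$, together with
\begin{gather*}
  \eta_k=t_kd_k,\qquad y_{k+1}=R_{x_k}(\eta_k),\qquad
  g_{k+1}\in\partial f(y_{k+1}),\\
  \hg_{k+1}=\beta_{\eta_k}\T_{\eta_k}^{-1}g_{k+1},\qquad
  \delta_{k+1}=\delta(x_k,\eta_k,\hg_{k+1}).
\end{gather*}
It declares either a \emph{serious step}, in which case
\begin{equation}\label{eq:serious}
  f(y_{k+1})\le f(x_k)-\theta_{\rm L}t_kw_k
  \quad\text{and}\quad
  \bigl(t_k\ge t_{\min}\ \text{ or }\ \delta_{k+1}>\theta_{\rm A}w_k\bigr),
\end{equation}
or a \emph{null step}, in which case
\begin{equation}\label{eq:null}
  \delta_{k+1}+\ip{\hg_{k+1}}{\HH_k\tg_k}\le\theta_{\rm R}w_k.
\end{equation}

\item \emph{Update after a null step.} Set $x_{k+1}=x_k$, and let
$(\tg_{k+1},\ta_{k+1})$ minimize $\varphi_k$ over
\begin{equation}\label{eq:agg}
  \operatorname{conv}\{(g_m,0),\ (\hg_{k+1},\delta_{k+1}),\ (\tg_k,\ta_k)\}.
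\end{equation}
Put $u_k=\T_{\eta_k}^{-1}g_{k+1}-g_m$ and $v_k=\HH_ku_k-\eta_k$. Apply the first
of the following rules that fits.
\begin{itemize}
\item If $\ip{\tg_k}{v_k}<0$, and either $i_{\rm C}=0$ or
\begin{equation}\label{eq:test}
  \rho\|\tg_{k+1}\|^2\le\frac{\ip{\tg_{k+1}}{v_k}^2}{\ip{u_k}{v_k}}
  \quad\text{and}\quad \rho n\le\frac{\|v_k\|^2}{\ip{u_k}{v_k}},
\end{equation}
set $i_{\rm U}=1$ and $\A_k=\HH_k-v_kv_k^\flat/\ip{u_k}{v_k}$ (SR1 update).
\item[$(\ast)$] If $i_{\rm C}=1$ and iteration $k-1$ ended with a correction, set
$i_{\rm U}=1$ and $\A_k=\HH_k-\rho\,\id$.
\item Otherwise set $i_{\rm U}=0$ and $\A_k=\HH_k$.
\end{itemize}

\item \emph{Update after a serious step.} Put $s_k=\T_{\eta_k}\eta_k$,
$u_k=g_{k+1}-\T_{\eta_k}g_m$ and $\tilde\HH_k=\T_{\eta_k}\HH_k\T_{\eta_k}^{-1}$.
Then set $x_{k+1}=y_{k+1}$, $(\tg_{k+1},\ta_{k+1})=(g_{k+1},0)$ and $m=k+1$. If
$\ip{u_k}{s_k}>\rho$, set $i_{\rm U}=1$ and make the BFGS update
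\begin{equation}\label{eq:bfgs}
  \A_k=\mathcal V_k^*\tilde\HH_k\mathcal V_k+\frac{s_ks_k^\flat}{\ip{u_k}{s_k}},
  \qquad \mathcal V_k=\id-\frac{u_ks_k^\flat}{\ip{u_k}{s_k}}.
\end{equation}
Otherwise set $i_{\rm U}=0$ and $\A_k=\tilde\HH_k$.

\item \emph{Scaling.} If $\|\A_k\tg_{k+1}\|>D$, \emph{scale} by setting
$\sigma_k=D/\|\A_k\tg_{k+1}\|$. Otherwise set $\sigma_k=1$.

\item \emph{Correction.} If
$\sigma_k\ip{\tg_{k+1}}{\A_k\tg_{k+1}}+2\ta_{k+1}<\rho\|\tg_{k+1}\|^2$ or
$i_{\rm C}=i_{\rm U}=1$, \emph{correct} by setting
$\HH_{k+1}=\sigma_k\A_k+\rho\,\id$. Otherwise set $\HH_{k+1}=\sigma_k\A_k$. Put
$w_{k+1}=\varphi_{k+1}(\tg_{k+1},\ta_{k+1})$. If at least $\Gamma$ corrections
have been made so far, set $i_{\rm C}=1$.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem}
We add three comments on Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] In the notation of \cite{TXHJ}, $t_k=t_{\rm R}^k$,
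$\T_{\eta_k}=\T_{x_k\to y_{k+1}}$, and $\A_k$ is $\check\HH_{k+1}$ before
scaling. At a null step, our $\delta_{k+1}$ and $u_k$ are $\alpha_{k+1}$ and
$\tilde u_k$. Expanding \eqref{eq:bfgs} gives the BFGS formula used there.

\item[(b)] The line-search \cite[Procedure~1]{TXHJ} starts from a chosen stepsize
$t_{\rm I}^k\le\min\{t_{\max},\mu_0/\|d_k\|\}$ and shrinks a bracket in
$[0,t_{\rm I}^k]$. A trial stepsize $t$ is returned as a serious step if
\eqref{eq:serious} holds. Failing that, it is returned as a null step if
\eqref{eq:null} holds and $(t-t_{\rm A})\|d_k\|<\theta$. Here $t_{\max}\ge1$ and
$\theta>0$ are parameters, and $t_{\rm A}\in[0,t]$ is the lower end of the
bracket. Like \cite[Thms.~4.1--4.3]{TXHJ}, our theorems concern runs in which
every line-search returns. Termination of the line-search is a separate question
\cite[Sec.~3.2]{TXHJ} and plays no role here.

\item[(c)] Rule $(\ast)$ takes the previous correction off before scaling, and
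Step~6 puts it back. It has no effect if the original version would not scale.
Indeed, when $(\ast)$ applies we have $\HH_k\succeq\rho\,\id$ by
Lemma~\ref{lem:basic} below, so
$\|(\HH_k-\rho\,\id)\tg_{k+1}\|\le\|\HH_k\tg_{k+1}\|$. If the right side is at
most $D$, both versions give $\HH_{k+1}=\HH_k$.
\end{itemize}
\end{remark}

\subsection{Properties of the operators}\label{sec3.2}

Unless a version is named, all statements apply to both.

\begin{lemma}\label{lem:basic}
The operators $\A_k$ and $\HH_k$ are well-defined, symmetric and
positive-definite. Moreover,
\begin{equation}\label{eq:basic}
  w_k\ge\max\{\rho\|\tg_k\|^2,\ 2\ta_k\}\quad(k\ge1),\qquad
  \|d_k\|\le D+\rho\|\tg_k\|\quad(k\ge2),
\end{equation}
and at every null step
\begin{equation}\label{eq:growth}
  \A_k\preceq\HH_k,\qquad \HH_{k+1}\preceq\A_k+\rho\,\id.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\HH_k$ is symmetric positive-definite. At a null step we have
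$u_k=\HH_k^{-1}v_k-t_k\tg_k$, so $\ip{\tg_k}{v_k}<0$ implies
$\ip{u_k}{v_k}>\ip{v_k}{\HH_k^{-1}v_k}>0$. The Cauchy--Schwarz inequality then
gives $\ip{v_k}{z}^2<\ip{u_k}{v_k}\ip{z}{\HH_kz}$ for $z\ne0$. Thus the SR1
update is positive-definite and satisfies $\A_k\preceq\HH_k$. Rule $(\ast)$ gives
$\A_k=\sigma_{k-1}\A_{k-1}$. At a serious step, $\tilde\HH_k$ is symmetric
positive-definite by Assumption~\ref{ass}. So is \eqref{eq:bfgs}, because
$\mathcal V_kz=z$ whenever $\ip{s_k}{z}=0$. Steps 5 and 6 preserve these
properties, and the first assertion follows by induction. Since $\ta_k\ge0$ and
$0<\sigma_k\le1$, the inequalities can now be read off from Steps 3, 5 and 6; for
$k=1$ use $\rho<1$.
\end{proof}

The next lemma is the only place in the proof where the two versions differ.

\begin{lemma}\label{lem:mono}
Suppose that the run is infinite and has finitely many serious steps. For the
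original version, suppose also that the number of scalings or the number of
corrections is finite. Then, for all large $k$,
\begin{equation}\label{eq:mono}
  w_{k+1}\le\varphi_k(\tg_{k+1},\ta_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:mono} says that
$\ip{\tg_{k+1}}{(\HH_{k+1}-\HH_k)\tg_{k+1}}\le0$. It holds at a null step without
correction, where $\HH_{k+1}=\sigma_k\A_k\preceq\HH_k$. We may therefore assume
that there are infinitely many corrections. Consider the iterations following a
correction so late that from then on all steps are null, $i_{\rm C}=1$, and, in
the original version, $\sigma_k=1$.

If the SR1 update is made, then \eqref{eq:mono} follows from
$\HH_{k+1}\preceq\A_k+\rho\,\id$ and the first inequality in \eqref{eq:test}, and
the iteration ends with a correction. For the remaining iterations we argue by
induction. In the amended version each of them uses $(\ast)$, ends with a
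correction, and has $\HH_{k+1}\preceq\A_k+\rho\,\id=\HH_k$. In the original
version each of them starts with $\HH_k\succeq\rho\,\id$, hence triggers no
correction and has $\HH_{k+1}=\HH_k$.
\end{proof}

\section{Global convergence}\label{sec4}

All three parts of the result rest on the following lemma.

\begin{lemma}\label{lem:key}
If $x^*$ is not stationary, then there are a compact neighborhood $U$ of $x^*$
and constants $c,L>0$ such that
\[
  w_k\ge c,\qquad \|\tg_k\|\le L,\qquad \|\hg_{k+1}\|\le L
  \qquad\text{whenever } x_k\in U.
\]
\end{lemma}

\begin{proof}
Let $K$ be a compact neighborhood of $x^*$, and let $L$ bound $\|\xi\|$ on the
compact set $Z(K)$. Separate the compact convex set $\partial f(x^*)$ from the
origin, and extend the separating vector to a continuous vector field $V$, scaled
so that $\ip{g}{V(x^*)}>2$ for all $g\in\partial f(x^*)$. For $j=1,2,\dots$, the
inequalities
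\begin{equation}\label{eq:cover}
  \ip{\xi}{V(x)}+j\gamma\|\eta\|^\nu+j\dist(x,x^*)>2
\end{equation}
define an increasing sequence of open subsets of $Z(K)$. These sets cover $Z(K)$:
a sample with $x=x^*$ and $\eta=0_x$ has $\xi\in\partial f(x^*)$, and for any
other sample the left side tends to infinity with $j$. By compactness,
\eqref{eq:cover} holds on all of $Z(K)$ for one $j$, which we fix.

Put $U=\{x\in K:\dist(x,x^*)\le1/j\}$. For $x\in U$, consider the convex set
\[
  C_x=\{(g,\alpha)\in T_x\M\times\mathbb R:\ \|g\|\le L,\ \
  \ip{g}{V(x)}+j\alpha\ge1\}.
\]
By \eqref{eq:delta} and \eqref{eq:cover}, it contains $(\xi,\delta(x,\eta,\xi))$
for every sample $(x,\eta,\xi)$. So, while $x_k=x$, it contains $(g_m,0)$ and
$(\hg_{k+1},\delta_{k+1})$. The aggregate pair starts at $(g_m,0)$ and is updated
inside the convex hull \eqref{eq:agg}. Hence $(\tg_k,\ta_k)\in C_{x_k}$ whenever
$x_k\in U$, and \eqref{eq:basic} gives
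\[
  1\le\ip{\tg_k}{V(x_k)}+j\ta_k
   \le\sqrt{w_k/\rho}\,\max_{x\in K}\|V(x)\|+jw_k/2 .
\]
This bounds $w_k$ away from zero.
\end{proof}

\begin{theorem}\label{thm:stop}
If Algorithm~\ref{alg} stops at iteration $k$, then $x_k$ is stationary.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{lem:key} with $x^*=x_k$ gives $w_k>0$.
\end{proof}

We turn to infinite runs, beginning with those that end in null steps.

\begin{theorem}\label{thm:null}
Suppose that the run is infinite and has finitely many serious steps. For the
original version, suppose also that the number of scalings or the number of
corrections is finite. Then the last serious iterate $x^*$, that is, the eventual
value of $x_k$, is stationary.
\end{theorem}

\begin{proof}
Suppose not. Take $c$ and $L$ from Lemma~\ref{lem:key} and put
$a=(1-2\theta_{\rm R})c>0$. By \eqref{eq:growth}, a null step increases
$\|\HH_k\|$ by at most $\rho$. So there is $B\ge a$ with $4L^2\|\HH_k\|\le Bk$
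for all $k$. Let $k$ be large and $\lambda\in[0,1]$. By \eqref{eq:mono} and the
minimization in Step~3,
\begin{align}
  w_{k+1}
  &\le\varphi_k\bigl((1-\lambda)(\tg_k,\ta_k)
       +\lambda(\hg_{k+1},\delta_{k+1})\bigr)\notag\\
  &=w_k+2\lambda\bigl(\delta_{k+1}+\ip{\hg_{k+1}}{\HH_k\tg_k}\bigr)
       -2\lambda\bigl(\ta_k+\ip{\tg_k}{\HH_k\tg_k}\bigr)\notag\\
  &\qquad+\lambda^2\ip{\hg_{k+1}-\tg_k}{\HH_k(\hg_{k+1}-\tg_k)}\notag\\
  &\le w_k-a\lambda+Bk\lambda^2.\label{eq:onestep}
\end{align}
The last line uses \eqref{eq:null}, the inequality
$\ta_k+\ip{\tg_k}{\HH_k\tg_k}\ge w_k/2$, and Lemma~\ref{lem:key}. The choice
$\lambda=a/(2Bk)$ gives $w_{k+1}\le w_k-a^2/(4Bk)$. Since $\sum_k1/k=\infty$,
this contradicts $w_k\ge c$.
\end{proof}

The last case requires no proviso for either version.

\begin{theorem}\label{thm:serious}
If there are infinitely many serious steps, then every cluster point of $\{x_k\}$
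is stationary.
\end{theorem}

\begin{proof}
Let $x^*$ be a nonstationary cluster point, and take $U$, $c$ and $L$ from
Lemma~\ref{lem:key}. The samples in $Z(U)$ with $\delta\ge\theta_{\rm A}c$ form a
compact set on which $\eta$ does not vanish. So there is $r>0$ with
$\|\eta\|\ge r$ on this set. At a serious step with $k\ge2$ and $x_k\in U$, it
follows from \eqref{eq:serious} and \eqref{eq:basic} that $t_k\ge t_{\min}$ or
$r\le\|\eta_k\|\le t_k(D+\rho L)$. Therefore
\[
  f(x_k)-f(x_{k+1})\ge\theta_{\rm L}\,c\,\min\{t_{\min},\ r/(D+\rho L)\}>0 .
\]
There are infinitely many such steps, because $x_k\in U$ for arbitrarily large
$k$ and the next serious step starts from the same point. As $f(x_k)$ is
nonincreasing, it tends to $-\infty$. This is impossible, since a subsequence
tends to $f(x^*)$.
\end{proof}

\begin{remark}
If $\M$ is complete and $\{x:f(x)\le f(x_1)\}$ is bounded, as in \cite{TXHJ},
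then this set is compact and cluster points exist. Note also that the second
inequality in \eqref{eq:test}, which controls the trace in \cite{TXHJ}, was never
used. The three theorems remain true if it is deleted from the algorithm.
\end{remark}

\section{A counterexample for the original version}\label{sec5}

The proviso in Theorem~\ref{thm:null} is absent from \cite[Thm.~4.2]{TXHJ}. We
now show that it cannot be omitted.

\begin{theorem}\label{thm:example}
There are a smooth function on $\M=\mathbb R$ and admissible parameters,
satisfying all the assumptions of \cite{TXHJ}, for which the original version
runs forever and makes only null steps at a nonstationary point.
\end{theorem}

\begin{proof}
Let $R_x(\eta)=x+\eta$ and $\T_\eta=\id$, so that $\beta\equiv1$. The transport
is isometric and satisfies the locking condition
$\beta_\eta\T_\eta\eta=\mathrm DR_x(\eta)[\eta]$, and the injectivity radius is
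infinite. Let $f$ be any $C^\infty$ function with
\[
  f(x)=x\ \text{ for } |x|\le\tfrac12,\qquad f(-1)=-0.05,\qquad f'(-1)=0.2,
  \qquad \lim_{|x|\to\infty}f(x)=\infty .
\]
It is semismooth and has bounded sublevel sets. Take $x_1=0$, $\HH_1=1$ and
\begin{gather*}
  \rho=0.99,\quad D=0.01,\quad \mu_0=t_{\max}=t_{\rm I}^k=1,\quad \theta=2,\\
  \theta_{\rm A}=\theta_{\rm L}=0.1,\quad \theta_{\rm R}=0.45,\quad
  \gamma=0.15,\quad \nu=2 .
\end{gather*}
The values of $\Gamma$ and $t_{\min}$ are arbitrary. The bracketing parameters of
\cite[Procedure~1]{TXHJ} may be $\theta_{\rm T}=0.2$ and $\kappa=0.25$. They have
no influence: we shall find that $|d_k|<\theta$ and that, at $t=1$,
\eqref{eq:serious} fails while \eqref{eq:null} holds. By Remark~\ref{rem}(b), the
first trial stepsize is then returned as a null step. Initially
$(\tg_1,\ta_1,\HH_1,w_1)=(1,0,1,1)$.

\emph{Iteration 1.} Here $d_1=y_2=-1$, $\hg_2=0.2$ and $\delta_2=0.15$. Condition
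\eqref{eq:serious} fails since $-0.05>-0.1$, and \eqref{eq:null} holds since
$0.35\le0.45$. Step~3 minimizes $(1-0.8\lambda)^2+0.3\lambda$, where
$\lambda\in[0,1]$ is the weight of the new pair. The derivative is at most
$-0.02$ on this interval, so $(\tg_2,\ta_2)=(0.2,0.15)$. We have $u_1=-0.8$ and
$v_1=0.2$, so $\tg_1v_1>0$ and the SR1 update is skipped. Scaling gives
$\sigma_1\A_1=0.05$. There is no correction, since
$0.05\cdot0.04+0.3\ge0.99\cdot0.04$ and $i_{\rm U}=0$. Thus
\[
  (\tg_2,\ta_2,\HH_2,w_2)=(0.2,\ 0.15,\ 0.05,\ 0.302).
\]

\emph{Iteration 2.} Here $d_2=y_3=-0.01$, $\hg_3=1$ and
$\delta_3=1.5\cdot10^{-5}$. Condition \eqref{eq:serious} fails since
$-0.01>-0.0302$, and \eqref{eq:null} holds since $0.010015\le0.1359$. With
weights $\lambda_1,\lambda_2,\lambda_3$ on the three pairs in \eqref{eq:agg},
Step~3 minimizes
\[
  0.05(1-0.8\lambda_3)^2+2\delta_3\lambda_2+0.3\lambda_3
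  =0.05+2\delta_3\lambda_2+0.22\lambda_3+0.032\lambda_3^2 .
\]
The unique minimizer has $\lambda_2=\lambda_3=0$, so $(\tg_3,\ta_3)=(1,0)$. We
have $u_2=0$ and $v_2=0.01$, so the SR1 update is skipped again. Scaling gives
$\sigma_2\A_2=0.01$. Since $0.01<\rho$, a correction follows, and
\[
  (\tg_3,\ta_3,\HH_3,w_3)=(1,0,1,1).
\]

This is the initial state, apart from the number of corrections and $i_{\rm C}$.
These affect neither iteration, because $\tg_kv_k>0$ and $i_{\rm U}=0$ in both.
Hence the two iterations repeat forever with $x_k=0$, whereas
$\partial f(0)=\{1\}$.
\end{proof}

\begin{remark}
In this example $w_3=1>0.05=\varphi_2(\tg_3,\ta_3)$, so \eqref{eq:mono} fails at
every even $k$. This is one of the two inequalities that the proof of
\cite[Thm.~4.2]{TXHJ} takes to be unaffected by scaling. Scaling does decrease
the operator, but it can thereby trigger a correction that \eqref{eq:test} has
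not compensated. On the same data with $\Gamma=1$, the amended version has
$\HH_4=1$ and $w_4=0.34$, and makes a serious step to $-0.2$ in iteration~4. The
example makes no claim about the Euclidean methods of \cite{LV,VL,HMM}, whose
updates are different.
\end{remark}

\section{Conclusions}\label{sec6}

We have derived the global convergence of the restricted memory Riemannian
quasi-Newton bundle method from a separating inequality that survives
aggregation. The argument needs no expansion of the aggregate subgradient, no
nested subsequences and no uniform bound on the operators. It proves
\cite[Thms.~4.1 and 4.3]{TXHJ} under weaker assumptions. The remaining statement,
\cite[Thm.~4.2]{TXHJ}, is false as formulated. It holds for the original method
unless scaling and correction both recur forever, and it holds without exception
once the line $(\ast)$ is added.

\end{document}
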